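\documentclass[11pt]{article}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem}
\usepackage[round,authoryear]{natbib}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\E}{\mathbb E}
\newcommand{\Pp}{\mathbb P}
\newcommand{\one}{\mathbf 1}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\kl}{\operatorname{kl}}
\newcommand{\never}{\mathsf I}
\newcommand{\pb}{\pi_b}
\newcommand{\pe}{\pi_e}
\title{\textbf{A Short Proof of Exponential Hardness\\
under History-Dependent Logging}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
How much argument is needed to show that a logger with memory can make
off-policy evaluation exponentially hard? \citet{jajoo2026} proved that
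two known POMDPs with two latent states, three actions, and constant
coverage and revealing parameters can require
$\Omega((3/2)^H\log(1/\delta))$ logged episodes. We prove that theorem,
with all of its constants, from a one-line induction, one $2\times2$
determinant, and a coupling. The determinant gives both revealing bounds
at once. A rearranged logger makes informative episodes so rare that it
suffices to ask whether the dataset contains one, and no relative-entropy
argument is needed. The lower bound improves to
$(6^{H-1}-1)\log(1/(2\delta))$, whose base is the largest that the action
coverage permits.
\end{abstract}

\section{Introduction}
In off-policy evaluation (OPE), episodes recorded under a logging policy
are used to estimate the value of a different target policy. For partially
observable Markov decision processes (POMDPs), \citet{zhang2025} obtained
polynomial model-based guarantees from action coverage, belief coverage,
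and multi-step outcome revealing, provided that the logger is memoryless.
They conjectured that the problem is intractable when the logger has memory.
\citet[Theorem~4.1]{jajoo2026} confirmed this with a hidden bit that the
target preserves and the logger almost always overwrites.

\paragraph{Contributions.}
We give a shorter and more elementary proof of Jajoo's theorem. The
environments and the memory labels are Jajoo's. Two changes remove most of
the analysis.

First, the uniform-prior revealing matrix is the prior-weighted matrix
evaluated at the prior $(1/2,1/2)$. One determinant estimate, valid across
priors, therefore gives both constants $35/9$ and $9$. It replaces a matrix
coarsening inequality, a spectral calculation, and a posterior-variance
calculation (Lemmas A.2, A.3, and A.5 of the original proof).

Second, we permute the logger's preferred actions so that it never favors
preserving the unknown bit. The two candidates then usually produce
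\emph{identical} datasets, even at sample sizes beyond the original bound.
A union bound replaces the chain rule, tensorization, and data processing
for relative entropy, and it gives a stronger conclusion.

\paragraph{Relation to prior work and scope.}
We also take from \citet{jajoo2026} the idea of detecting the state through
the logger's next action. Our determinant estimate is equivalent to the
variance estimate in that paper's Lemma~A.5, where it is applied only at
the logger's state prior. Its Cauchy--Schwarz step is the classical
Hammersley--Chapman--Robbins bound for an indicator. The coupling is a form
of Le Cam's two-point method, and \citet[Theorem~3]{zhang2025} use a
similar missing-sequence argument against model-free estimators.

\citet{luo2026} give another solution of the conjecture, which also covers
revealing from observations alone. Their logger, like ours, gives the
smallest allowed probability to the actions that preserve the unknown bit.
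Their example has four actions, up to four states, and larger constants, so
it does not yield the theorem considered here. Its analysis uses a
state--memory correlation recursion, separate steps for the two revealing
matrices, and a relative-entropy calculation. As in both papers, our data
are offline and revealing is meant in the behavior-marginal sense. No
result of these papers is used in the proofs.

\section{A hold-or-reset construction}
\label{sec:construction}

\subsection{The two environments}
Fix $H\ge3$. There is a single state at stage 1, and the state is a bit at
stages $2,\ldots,H$. The three actions are \emph{hold}, \emph{reset to 0},
and \emph{reset to 1}. A reset to $j$ makes the next state $j$. In model
$M_\theta$, $\theta\in\{0,1\}$, a hold at stage 1 leads to state $\theta$,
and a later hold leaves the bit unchanged.

Before stage $H$, observations are blank and rewards are zero. The last
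observation, which is also the reward, is
\begin{equation}
 Y=s_H\oplus Z,\qquad Z\sim\operatorname{Ber}(1/4),
 \label{eq:emission}
\end{equation}
where $Z$ is independent noise and $\oplus$ is addition modulo two.
The target $\pe$ holds at every stage, so its value in $M_\theta$ is
$1/4+\theta/2$.

\subsection{A logger with three preferred actions}
The memory label $m_h\in\{\never,0,1\}$ is the value of the last reset
before stage $h$, or $\never$ if there has been none. The logger $\pb$ draws
its action from the following table.
\begin{center}
\begin{tabular}{lccc}
\toprule
 & Hold & Reset to 0 & Reset to 1\\
\midrule
$h=1$ & $1/6$ & $5/12$ & $5/12$\\
\midrule
$h\ge2,\ m_h=\never$ & $1/6$ & $1/6$ & $\mathbf{2/3}$\\
$h\ge2,\ m_h=0$ & $1/6$ & $\mathbf{2/3}$ & $1/6$\\
$h\ge2,\ m_h=1$ & $\mathbf{2/3}$ & $1/6$ & $1/6$\\
\bottomrule
\end{tabular}
\end{center}
A bold entry marks the \emph{preferred} action of a label. Each of the
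three steps of the proof uses one feature of the table.
\begin{enumerate}[label=(P\arabic*)]
 \item The preferred action of a label $j\in\{0,1\}$ leaves the label at $j$.
 \item Different labels prefer different actions.
 \item Until the first reset, hold has probability $1/6$.
\end{enumerate}

\section{Setup and coverage conditions}
At stage $h$ of a horizon-$H$ POMDP, the latent state $s_h\in\mathcal S_h$
emits $o_h\in\mathcal O_h$, a known reward $R(o_h)$ is collected, and an
action $a_h\in\mathcal A$ is taken. Set
\[
 \tau_{h-1}=(o_1,a_1,\ldots,o_{h-1},a_{h-1}),\qquad
 F_h=(o_h,a_h,\ldots,o_{H-1},a_{H-1},o_H).
\]
A policy is \emph{unconfounded} if it sees only $(\tau_{h-1},o_h)$, and
\emph{memoryless} if it sees only $(h,o_h)$. Its expected total reward in
model $M$ is $J_M(\pi)$.

An estimator knows the candidate class $\mathcal M$ and both policies, and
it receives $n$ independent episodes of $\pb$ in an unknown
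$M\in\mathcal M$. Its output $\widehat J$ is any function of these episodes
and an independent random seed. This allows unlimited computation,
simulation of candidates, and queries to $\pe$. It is
\emph{$(\epsilon,\delta)$-accurate} if
$\Pp_M^{\pb}(|\widehat J-J_M(\pe)|>\epsilon)\le\delta$ for all
$M\in\mathcal M$.

In a fixed model, the belief vector, state prior, and outcome matrix are
\begin{gather*}
 b_h(s)=\Pp(s_h=s\mid\tau_{h-1}),\qquad p_h(s)=\Pp^{\pb}(s_h=s),\\
 U_h(f,s)=\Pp^{\pb}(F_h=f\mid s_h=s),
\end{gather*}
with zero rows of $U_h$ deleted. The norm $\|\cdot\|_1$ of a matrix is its
largest absolute column sum.

\begin{definition}[Coverage and revealing; \citealp{zhang2025,jajoo2026}]
\label{def:coverage}
Let $\Sigma_h=\E^{\pb}[b_hb_h^\top]$ and
\[
 G_h=U_h^\top\diag(U_h\one)^{-1}U_h,\qquad
 K_h=\diag(p_h)U_h^\top\diag(U_hp_h)^{-1}U_h .
\]
A model has constants $C_A,C_H,C_F,\widetilde C_F$ if every logging
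probability is at least $1/C_A$ and, for $1\le h<H$,
\[
 \lambda_{\min}(\Sigma_h)\ge1/C_H,\qquad
 \|G_h^{-1}\|_1\le C_F,\qquad \|K_h^{-1}\|_1\le\widetilde C_F .
\]
\end{definition}

We use natural logarithms. Binary relative entropy enters only through the
expression $\kl(1-\delta,\delta)=(1-2\delta)\log\frac{1-\delta}{\delta}$
in the original bound.

\section{Main result}
\begin{theorem}[Exponential lower bound]
\label{thm:main}
For each $H\ge3$, the models $M_0,M_1$ and policies $\pb,\pe$ of
Section~\ref{sec:construction} have the following properties.
\begin{enumerate}[label=(\roman*)]
 \item There are three actions, one initial state, and two states at each
 later stage. There is one observation at each stage before $H$ and two at
 stage $H$. The total return is in $[0,1]$.
 \item The logger is unconfounded, has three memory labels, and gives each
 action probability at least $1/6$. The target is a deterministic memoryless
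 policy.
 \item Each model has constants $C_A=6$, $C_H=3$, $C_F=35/9$, and
 $\widetilde C_F=9$.
 \item The target values are $1/4$ in $M_0$ and $3/4$ in $M_1$. For
 $0<\delta<1/2$, any $(1/8,\delta)$-accurate estimator needs
 \begin{equation}
 n\ \ge\ (6^{H-1}-1)\log\frac1{2\delta}
  \ \ge\ \frac{2\kl(1-\delta,\delta)}{\frac13(\frac23)^{H-2}\log3}.
 \label{eq:lower}
 \end{equation}
\end{enumerate}
\end{theorem}

Theorem~4.1 of \citet{jajoo2026} asserts the existence of models and
policies satisfying (i)--(iv), with the rightmost quantity in
\eqref{eq:lower} as the lower bound. The middle quantity has the best
possible order.

\begin{corollary}[Optimal dependence on horizon and confidence]
\label{cor:rate}
Every problem with $C_A=6$ and total return in $[0,1]$ has a
$(1/8,\delta)$-accurate estimator using
$\lceil33\cdot6^{H-1}\log(2/\delta)\rceil$ episodes. The sample complexity
of the pair in Theorem~\ref{thm:main} is therefore
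$\Theta(6^H\log(1/\delta))$, uniformly in $H\ge3$ and $0<\delta\le1/4$.
\end{corollary}

Appendix~\ref{app:lower} contains the whole proof of the theorem. The
corollary, which that proof does not use, is proved in
Appendix~\ref{app:upper}.

\subsection{Proof outline}
\textbf{Coverage.} By (P1), neither state ever has probability below $1/3$.
By (P2), some action has probability $2/3$ in one state and $1/6$ in the
other. This gap bounds the determinant of both revealing matrices from
below.

\textbf{Information.} Run the two models with the same actions and noise.
An episode looks the same in both unless its first $H-1$ actions are all
holds. By (P3), that has probability $6^{-(H-1)}$.

\section{Discussion}
Coverage depends on (P1) and (P2), while the sample complexity is set by
(P3). Because these requirements are compatible, constant belief coverage
and revealing give no worst-case improvement in order over the rate
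guaranteed by $C_A=6$ alone.

The argument also applies to Jajoo's logger, which satisfies (P1) and (P2)
and starts with a uniform action. The proof of (iii) is unchanged, and the
all-hold probability becomes $q=\frac13(\frac23)^{H-2}$. The coupling gives
$n\ge(q^{-1}-1)\log(1/(2\delta))$. Averaging the rewards of all-hold episodes
gives the upper bound $\lceil33q^{-1}\log(2/\delta)\rceil$, by the
calculation in Appendix~\ref{app:upper}. This recovers the rate
$\Theta((3/2)^H\log(1/\delta))$ for the original example. The new logger is
what lets the coupling reach the explicit constant in \eqref{eq:lower}.

\appendix
\section{Complete proof of the lower bound}
\label{app:lower}

\subsection{State coverage}
\begin{lemma}[Both states are frequent]
\label{lem:mass}
In either model, $p_h(j)\ge1/3$ for $2\le h\le H$ and $j\in\{0,1\}$.
\end{lemma}
\begin{proof}
For $h\ge2$, the next label is $j$ with probability at least $1/6$ from any
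label, and at least $2/3$ from label $j$ by (P1). Hence
\[
 \Pp(m_{h+1}=j)\ge\tfrac16+\tfrac12\Pp(m_h=j).
\]
Since $\Pp(m_2=j)\ge1/3$, induction gives $\Pp(m_h=j)\ge1/3$. Finally,
$m_h=j$ implies $s_h=j$.
\end{proof}

\subsection{Outcome revealing under both priors}
\begin{lemma}[One determinant]
\label{lem:det}
Let $U$ have no zero row and two columns $u,v$ that are probability vectors.
Suppose that $u(E)=1/6$ and $v(E)=2/3$ for some set $E$ of rows. For
$\rho\in[1/3,2/3]$, put
\[
 \mu=(1-\rho)u+\rho v,\qquad
 K(\rho)=\diag(1-\rho,\rho)\,U^\top\diag(\mu)^{-1}U .
\]
Then $\|K(\rho)^{-1}\|_1\le9$ and $\|K(1/2)^{-1}\|_1\le35/9$.
\end{lemma}
\begin{proof}
The matrix $K=K(\rho)$ is nonnegative, and
$\one^\top K=\mu^\top\diag(\mu)^{-1}U=\one^\top$. Thus, with sums taken
over the rows of $U$,
\[
 K=\begin{pmatrix}1-x&1-y\\x&y\end{pmatrix},\qquad
 x=\rho\sum\frac{vu}{\mu},\qquad y=\rho\sum\frac{v^2}{\mu},
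 \qquad x,y\in[0,1].
\]
Let $d=v-u$, so that $v=\mu+(1-\rho)d$. The entries of $d$ sum to $1/2$ on
$E$ and to $-1/2$ on $E^c$. Using $\sum d=0$, and then Cauchy--Schwarz on
each of these two sets,
\begin{align*}
 \det K=y-x=\rho\sum\frac{vd}{\mu}
 &=\rho(1-\rho)\sum\frac{d^2}{\mu}\\
 &\ge\rho(1-\rho)\left(\frac{1/4}{\mu(E)}+\frac{1/4}{\mu(E^c)}\right)
 =\frac{\rho(1-\rho)}{4\mu(E)\mu(E^c)} .
\end{align*}
The formula for a $2\times2$ inverse gives
\[
 \|K^{-1}\|_1=\frac{\max\{x+y,\ 2-x-y\}}{\det K}.
\]
The numerator is at most $2$ and $\det K\ge\rho(1-\rho)\ge2/9$, which proves
the first bound. At $\rho=1/2$ the matrix is symmetric, so $x+y=1$ and the
numerator is $1$. In that case $\mu(E)=5/12$, so $\det K\ge9/35$.
\end{proof}

\subsection{Coverage constants and coupled datasets}
\begin{proof}[Proof of Theorem~\ref{thm:main}]
Parts (i) and (ii), the constant $C_A=6$, and the target values can be read
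from Section~\ref{sec:construction}.

\emph{Coverage.} At $h=1$, all three matrices equal the scalar $1$. Fix
$M_\theta$ and $2\le h<H$. Past actions determine the state, so $b_h$ is the
indicator vector of $s_h$ and $\Sigma_h=\diag(p_h)$. Lemma~\ref{lem:mass}
gives $C_H=3$.

List the states in the order $\theta,1-\theta$. Let $E$ be the set of
futures in which $a_h$ is the preferred action of label $1-\theta$. We have
$s_h=1-\theta$ exactly when $m_h=1-\theta$. By (P2), the two columns of
$U_h$ therefore give $E$ masses $1/6$ and $2/3$. Now apply
Lemma~\ref{lem:det} to $U_h$. We have $G_h=K(1/2)$ and $K_h=K(\rho)$, where
$\rho=\Pp(s_h=1-\theta)$ lies in $[1/3,2/3]$ by Lemma~\ref{lem:mass}. This
proves (iii).

\emph{Sample size.} The logger reads only its own past actions, so the law
of the action sequence does not depend on $\theta$. Generate the two
experiments with the same $n$ action sequences, the same noise bits in
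\eqref{eq:emission}, and the same estimator seed. An episode with a reset
before stage $H$ has the same final state in both models, and hence the same
record. By (P3), an episode lacks such a reset with probability
$q=6^{-(H-1)}$.

With probability at least $(1-q)^n$, the estimator thus returns the same
number in both experiments. No number is within $1/8$ of both $1/4$ and
$3/4$, so a union bound over the two failure events gives
$(1-q)^n\le2\delta$. Taking logarithms,
\[
 \log\frac1{2\delta}\le n\log\Bigl(1+\frac q{1-q}\Bigr)
 \le\frac{nq}{1-q}=\frac n{6^{H-1}-1}.
\]
This is the first inequality in \eqref{eq:lower}.

The second inequality is arithmetic. From $4\delta(1-\delta)\le1$ we get
$\kl(1-\delta,\delta)\le\log\frac{1-\delta}\delta\le2\log\frac1{2\delta}$.
Since $\log3>1$, the right side of \eqref{eq:lower} is at most
$18(3/2)^{H-3}\log\frac1{2\delta}$, and
$18(3/2)^{H-3}\le35\cdot6^{H-3}\le6^{H-1}-1$ for $H\ge3$.
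\end{proof}

\section{Proof of the matching upper bound}
\label{app:upper}
\begin{proof}[Proof of Corollary~\ref{cor:rate}]
We use standard rejection sampling. Keep each episode independently with
probability
\[
 W(F_1)=\prod_{h=1}^{H-1}
 \frac{\pe(a_h\mid\tau_{h-1},o_h)}{6\,\pb(a_h\mid\tau_{h-1},o_h)}\le1 .
\]
Report the mean return of the kept episodes, or $0$ if there are none.
With $q=6^{-(H-1)}$, we have
$\Pp^{\pb}(F_1=f)W(f)=q\,\Pp^{\pe}(F_1=f)$ for every $f$. So the number $N$
of kept episodes is $\operatorname{Bin}(n,q)$, and given $N$ their returns
are independent draws of the target's return. By Hoeffding's inequality, a
mean of $N$ independent $[0,1]$ variables misses its expectation by more
than $t$ with probability at most $2e^{-2Nt^2}$. The failure probability at
$t=1/8$ is therefore at most
\[
 2\,\E e^{-N/32}=2\bigl(1-q(1-e^{-1/32})\bigr)^n\le2e^{-nq/33},
\]
because $e^{-1/32}\le32/33$. This is at most $\delta$ for the stated $n$.
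For $\delta\le1/4$, both $\log(1/(2\delta))$ and $\log(2/\delta)$ are within
a factor of two of $\log(1/\delta)$. Together with \eqref{eq:lower}, this
gives the uniform order.
\end{proof}
\end{document}
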